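\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mmd}{\mathrm{MMD}}
\newcommand{\ot}{\mathrm{OT}}
\newcommand{\id}{\mathrm{id}}

\title{Convergence of SyMOT-Flow via Collision Probability:\\ An Elementary Proof for Arbitrary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing the constraint of Monge's problem by a penalty is a practical way to learn a map between two distributions. The SyMOT-Flow model of Xiong, Ding and Zhang penalizes the maximum mean discrepancy of both the map and its inverse. Their main theorem asserts that the penalized value tends to the optimal transport value as the weight of the penalty grows. We give a short, self-contained proof for every continuous cost and all distributions that admit an optimal diffeomorphism, with or without atoms. It rests on one quantity, the probability that two independent samples coincide. It needs no duality, no theorem comparing the Monge and Kantorovich values, and no metrization theorem for kernels. Two examples show that the statement fails if the hypothesis on the cost or on the optimal map is dropped.
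\end{abstract}

\noindent\textbf{Keywords.} Monge Problem, Maximum Mean Discrepancy, Penalty Method, Collision Probability.

\smallskip
\noindent\textbf{MSC codes.} 49Q22, 46E22, 60B10

\section{Introduction}

Many generative models look for an invertible map that carries a distribution $p$ to a distribution $q$. Optimal transport (OT) selects such a map by minimizing a cost, but the constraint $T_\sharp p=q$ is hard to enforce during training, so it is often replaced by a penalty. The maximum mean discrepancy (MMD) \cite{gretton} is a convenient choice because it can be estimated from samples. One then wants to know whether a large penalty recovers the original problem.

Xiong, Ding and Zhang \cite{xdz} introduced SyMOT-Flow, which charges the cost and the MMD to both $T$ and $T^{-1}$. Assuming that Monge's problem is solved by a diffeomorphism, they state that the penalized value $\ot_\lambda(p,q)$ converges to the constrained value $\ot(p,q)$ \cite[Theorem~4.1]{xdz}. The inequality $\ot_\lambda\le\ot$ is immediate. For the other direction, they obtain weak convergence of the transported measures from a metrization result of Simon-Gabriel et al.\ \cite{simon}, and then assert that the limiting cost is $\ot(p,q)$. Their printed argument is shorter than ours, but it leaves this last step unproved. The step is the substance of the theorem, and weak convergence alone does not imply it (Example~\ref{ex:smooth}).

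Complete proofs are available for related problems. Saito and Nakano \cite[Theorem~2.1]{saito} treated a one-directional MMD penalty on $\R^d$, with quadratic cost and absolutely continuous $p$. They use Brenier's theorem, Kantorovich duality and a kernel that metrizes weak convergence. Jing and Li \cite{jing} proved $\Gamma$-convergence for the dynamical model OT-Flow. For a general continuous cost, the standard way to complete the argument of \cite{xdz} is to bound each limiting cost from below by the Kantorovich value. One then quotes the equality of the Monge and Kantorovich values, due in increasing generality to Gangbo \cite{gangbo}, Ambrosio \cite{ambrosio} and Pratelli \cite{pratelli}. That equality can fail when $p$ has atoms, so this route does not reach the whole theorem (Example~\ref{ex:atoms}).

In this note we compare the limiting cost directly with Monge's problem. The tool is the \emph{collision probability} $\kappa$ of a measure. Injective maps preserve it and weak limits cannot decrease it. Moreover, a coupling $\gamma$ of $p$ and $q$ with $\kappa(\gamma)\ge\kappa(p)$ costs at least the Monge value. These facts handle the forward and the backward term by the same argument. Beyond basic measure theory, we quote only three textbook properties of weak convergence.

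The cell-by-cell construction of a map in Lemma~\ref{lem:key} is the classical one from \cite{gangbo,ambrosio,pratelli}; the version closest to ours is \cite[Proposition~2.7]{lacker}. Lemmas~\ref{lem:mmd} and~\ref{lem:quantile} are standard, and we prove them for completeness. Sums of squared atom masses were used in the study of weak convergence by Ethier and Kurtz \cite{ek}. Our contribution is to use this quantity to single out the couplings that matter for the penalized problem.

Section~\ref{sec:defs} fixes the notation, and Section~\ref{sec:method} proves the key lemma. Section~\ref{sec:theory} deduces the main theorem and also treats the two companion results of \cite{xdz}. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusions} sums up.

\section{Definitions and Lemmas}\label{sec:defs}

Throughout, $\Omega\subset\R^d$ is compact, $p$ and $q$ are probability measures on $\Omega$, and all maps and measures are Borel. We use the following facts about probability measures on a compact metric space \cite[Theorems~5.1, 2.8 and~2.1]{billingsley}.
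\begin{itemize}
\item[(W1)] Every sequence has a weakly convergent subsequence.
\item[(W2)] If $\mu_n\to\mu$ weakly, then $\mu_n\otimes\mu_n\to\mu\otimes\mu$ weakly.
\item[(W3)] If $\mu_n\to\mu$ weakly and $F$ is closed, then $\mu(F)\ge\limsup_n\mu_n(F)$.
\end{itemize}

\subsection{Maximum Mean Discrepancy (MMD)}

Let $\cH$ be a reproducing kernel Hilbert space on $\Omega$ whose kernel $k$ is continuous and \emph{strictly integrally positive definite}. This means that $\iint k\,d\sigma\,d\sigma>0$ for every nonzero finite signed measure $\sigma$. Both properties are assumed in \cite{xdz}, where continuity is part of the definition of a universal space. For probability measures $\mu,\nu$ on $\Omega$, put
\[
\mmd(\mu,\nu)=\sup_{\|f\|_\cH\le1}\int f\,d(\mu-\nu).
\]

\begin{lemma}\label{lem:mmd}
If $\mu_n\to\mu$ weakly and $\mmd(\mu_n,\nu)\to0$, then $\mu=\nu$.
\end{lemma}

\begin{proof}
For $y\in\Omega$, the function $f=k(\cdot,y)$ is continuous and belongs to $\cH$, and $|\int f\,d(\mu_n-\nu)|\le\|f\|_\cH\,\mmd(\mu_n,\nu)$. In the limit, $\int k(\cdot,y)\,d(\mu-\nu)=0$. Integrating in $y$ against $\sigma=\mu-\nu$ gives $\iint k\,d\sigma\,d\sigma=0$, so $\sigma=0$.
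\end{proof}

\subsection{Optimal Transport (OT)}

Let $c:\Omega\times\Omega\to[0,\infty)$ be continuous. Monge's problem is
\begin{equation}\label{eq:monge}
M=\inf\Big\{\int c(x,S(x))\,dp(x)\ :\ S:\Omega\to\Omega\text{ Borel},\ S_\sharp p=q\Big\}.
\end{equation}
A \emph{coupling} of $p$ and $q$ is a probability measure on $\Omega\times\Omega$ with marginals $p$ and $q$. We will build competitors for \eqref{eq:monge} by inverse transform sampling.

\begin{lemma}\label{lem:quantile}
If $\mu,\nu$ are probability measures on $\Omega$ and $\mu$ has no atoms, then $S_\sharp\mu=\nu$ for some Borel map $S:\Omega\to\Omega$.
\end{lemma}

\begin{proof}
We may assume that $\Omega\subset[0,1)^d$. Use binary expansions with infinitely many zeros. Interleaving the digits of the coordinates gives a Borel injection $j:\Omega\to[0,1]$. Separating them again gives a Borel map $r:[0,1]\to\Omega$ with $r\circ j=\id$, where numbers that do not decode to a point of $\Omega$ are sent to one fixed element of $\Omega$.

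The distribution function $F$ of $j_\sharp\mu$ is continuous, so it pushes $j_\sharp\mu$ to the uniform law. The quantile function $G(u)=\min\{t\in[0,1]:(j_\sharp\nu)([0,t])\ge u\}$ pushes the uniform law to $j_\sharp\nu$. Take $S=r\circ G\circ F\circ j$.
\end{proof}

\section{The Method}\label{sec:method}

\subsection{Collision probability}

\begin{definition}[Collision Probability]
For a probability measure $\mu$ on $\Omega$ or on $\Omega\times\Omega$, let $W,W'$ be independent with law $\mu$, and set
\[
\kappa(\mu)=\mathbb P(W=W')=\sum_w\mu(\{w\})^2 .
\]
\end{definition}

Clearly $\kappa(\Phi_\sharp\mu)=\kappa(\mu)$ whenever $\Phi$ is injective. Also, $\kappa(\mu)$ is the $\mu\otimes\mu$-measure of the diagonal, which is closed. Hence (W2) and (W3) give
\begin{equation}\label{eq:usc}
\mu_n\to\mu\text{ weakly}\quad\Longrightarrow\quad\kappa(\mu)\ge\limsup_n\kappa(\mu_n).
\end{equation}

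\begin{lemma}\label{lem:key}
If $\gamma$ is a coupling of $p$ and $q$ with $\kappa(\gamma)\ge\kappa(p)$, then $\int c\,d\gamma\ge M$.
\end{lemma}

\begin{proof}
Let $(X,Z)$ and $(X',Z')$ be independent with law $\gamma$. Then
\[
\mathbb P(X=X',\ Z\ne Z')=\kappa(p)-\kappa(\gamma)\le0 .
\]
So, for each atom $a$ of $p$, two independent samples from the law of $Z$ given $X=a$ agree almost surely. That law is therefore a Dirac mass.

Fix $\varepsilon>0$. By uniform continuity, $\Omega$ has a finite Borel partition such that $|c(x,z)-c(x',z)|\le\varepsilon$ for all $z$ whenever $x$ and $x'$ share a cell. Refine it to a countable partition by making each atom of $p$ a cell of its own. For each cell $A_i$ of positive $p$-measure, let $p_i$ and $q_i$ be the laws of $X$ and $Z$ given $X\in A_i$. Some map $S_i$ pushes $p_i$ to $q_i$: a constant map if $A_i$ is an atom, and the map of Lemma~\ref{lem:quantile} otherwise.

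Let $S=S_i$ on $A_i$, and $S=\id$ on the null cells. Then $S_\sharp p=\sum_ip(A_i)q_i=q$. For any $x_i\in A_i$,
\[
\int c(x,S(x))\,dp_i(x)\le\int c(x_i,z)\,dq_i(z)+\varepsilon
\le\E\big[c(X,Z)\mid X\in A_i\big]+2\varepsilon .
\]
Averaging with the weights $p(A_i)$ gives $M\le\int c\,d\gamma+2\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

\subsection{Loss function}

Let $\cT$ be the set of diffeomorphisms of $\Omega$. The loss of \cite{xdz} is $L_\lambda=J+\lambda D$, where
\begin{align*}
J(T)&=\int c(x,T(x))\,dp(x)+\int c(T^{-1}(z),z)\,dq(z),\\
D(T)&=\mmd(T_\sharp p,q)+\mmd(p,T^{-1}_\sharp q).
\end{align*}
The constrained and the penalized values are
\[
\ot(p,q)=\inf\{J(T):T\in\cT,\ T_\sharp p=q\},\qquad
\ot_\lambda(p,q)=\inf_{T\in\cT}L_\lambda(T).
\]
We do not require the second infimum to be attained.

\section{Theoretical Analysis}\label{sec:theory}

We work under the standing hypothesis of \cite[Assumption~4.2]{xdz}, that a smooth invertible optimal map exists.

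\begin{assumption}\label{ass}
The infimum in \eqref{eq:monge} is attained by some $T^\star\in\cT$.
\end{assumption}

Merely restricting \eqref{eq:monge} to $\cT$ would make the next theorem false (Example~\ref{ex:smooth}). So would omitting the continuity of $c$, which \cite{xdz} makes explicit only in its proof of $\Gamma$-convergence (Example~\ref{ex:cost}).

\begin{theorem}[{\cite[Theorem~4.1]{xdz}}]\label{thm:main}
Let $p,q$ be probability measures on $\Omega$ satisfying Assumption~\ref{ass}, with $c$ and $k$ as in Section~\ref{sec:defs}. Then
\[
\lim_{\lambda\to+\infty}\ot_\lambda(p,q)=\ot(p,q).
\]
\end{theorem}

\begin{proof}
If $T\in\cT$ and $T_\sharp p=q$, then $D(T)=0$ and the two terms of $J(T)$ are equal. Hence $\ot_\lambda(p,q)\le\ot(p,q)=2M$ by Assumption~\ref{ass}. Since $\ot_\lambda(p,q)$ is nondecreasing in $\lambda$, it has a limit $\ell\le2M$.

Choose $T_n\in\cT$ with $J(T_n)+nD(T_n)\le\ell+1/n$. Then $D(T_n)\to0$. By (W1), along a subsequence we have weak limits
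\[
\gamma_n^+=(\id,T_n)_\sharp p\ \to\ \gamma^+,\qquad
\gamma_n^-=(T_n^{-1},\id)_\sharp q\ \to\ \gamma^- .
\]
Lemma~\ref{lem:mmd}, applied to the marginals $(T_n)_\sharp p$ and $(T_n^{-1})_\sharp q$, shows that $\gamma^+$ and $\gamma^-$ are couplings of $p$ and $q$. The maps $(\id,T_n)$, $T^\star$ and $(T_n^{-1},\id)$ are injective, so
\[
\kappa(\gamma_n^+)=\kappa(p)=\kappa(q)=\kappa(\gamma_n^-).
\]
By \eqref{eq:usc}, $\kappa(\gamma^\pm)\ge\kappa(p)$. Thus Lemma~\ref{lem:key} applies to both limits, and along the subsequence
\[
\ell\ \ge\ \lim_nJ(T_n)\ =\ \int c\,d\gamma^++\int c\,d\gamma^-\ \ge\ 2M .\qedhere
\]
\end{proof}

\begin{remark}
Smoothness played no role: $\cT$ may be any family of Borel bijections with Borel inverses that contains $T^\star$. The proof is also unchanged if each MMD is squared.
\end{remark}

The $\Gamma$-convergence theorem of \cite{xdz} is easier, because there the limit map is given. It assumes uniformly bounded Jacobians, and this is used as a common Lipschitz bound. Equicontinuity is enough. Put $L_\infty(T)=J(T)$ if $T_\sharp p=q$, and $L_\infty(T)=+\infty$ otherwise. Since $L_\lambda\le L_\infty$, constant sequences are recovery sequences, and what remains is the following.

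\begin{theorem}[{cf.\ \cite[Theorem~4.3]{xdz}}]\label{thm:gamma}
Let $\lambda_n\to+\infty$, and let an equicontinuous sequence $T_n\in\cT$ converge pointwise to $T\in\cT$. Then $\liminf_nL_{\lambda_n}(T_n)\ge L_\infty(T)$. If each $T_n$ minimizes $L_{\lambda_n}$, then $T$ minimizes $L_\infty$.
\end{theorem}

\begin{proof}
For any homeomorphisms $T_n,T$ of $\Omega$,
\begin{equation}\label{eq:cont}
T_n\to T\text{ uniformly}\quad\Longrightarrow\quad J(T_n)\to J(T)\ \text{ and }\ D(T_n)\to D(T).
\end{equation}
Indeed, $|T(T_n^{-1}(z))-z|\le\|T-T_n\|_\infty$ and $T^{-1}$ is uniformly continuous, so $T_n^{-1}\to T^{-1}$ uniformly. This gives the claim for $J$. It gives the claim for $D$ because the unit ball of $\cH$ is uniformly equicontinuous: its members satisfy $|f(x)-f(y)|^2\le k(x,x)-2k(x,y)+k(y,y)$.

Our sequence converges uniformly, by equicontinuity and compactness, so \eqref{eq:cont} applies. If $T_\sharp p=q$, the lower bound follows from $L_{\lambda_n}\ge J$. Otherwise $D(T)>0$ by Lemma~\ref{lem:mmd} for a constant sequence, and $\lambda_nD(T_n)\to+\infty$. Finally, minimizers satisfy $L_{\lambda_n}(T_n)\le L_{\lambda_n}(S)\le L_\infty(S)$ for every $S\in\cT$, and therefore $L_\infty(T)\le L_\infty(S)$.
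\end{proof}

\begin{remark}
In their $\Gamma$-convergence theorem, the authors of \cite{xdz} write the backward cost as $c(z,T^{-1}(z))$. The proof above applies verbatim to that order. Their last result \cite[Theorem~4.4]{xdz} asks for a finite composition $T$ of continuous invertible maps with $D(T)<\varepsilon$. Under Assumption~\ref{ass}, the single map $T^\star$ does this.
\end{remark}

\section{Illustrative Examples}\label{sec:examples}

The proofs do not depend on this section. The first example shows what the collision probability excludes, and the other two explain the hypotheses.

\begin{example}[The Kantorovich bound is too weak]\label{ex:atoms}
Let $\Omega=[0,1]$, $c(x,z)=|x-z|^2$, $p=\frac13\delta_0+\frac23\delta_1$ and $q=\frac23\delta_0+\frac13\delta_1$. Every transport map exchanges $0$ and $1$. So $M=1$, Assumption~\ref{ass} holds with $T^\star(x)=1-x$, and $\ot_\lambda(p,q)\to2$.

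The coupling $\gamma=\frac13(\delta_{(0,0)}+\delta_{(1,0)}+\delta_{(1,1)})$ costs only $\frac13$. Comparison with the Kantorovich value, the minimum over all couplings, therefore gives a lower bound of at most $\frac23$. Our proof rules out this coupling because $\kappa(\gamma)=\frac13<\frac59=\kappa(p)$.
\end{example}

\begin{example}[Optimality among diffeomorphisms is not enough]\label{ex:smooth}
Keep $\Omega$ and $c$, and let $dp=2x\,dx$ and $dq=2(1-z)\,dz$. A homeomorphism of $[0,1]$ is monotone. Comparing distribution functions, we find that exactly two of them push $p$ to $q$:
\[
R(x)=1-x,\qquad S(x)=1-\sqrt{1-x^2}.
\]
Only $R$ is a diffeomorphism, so $\ot(p,q)=J(R)=\frac23$, and this minimum is attained.

However, $S$ is the uniform limit of the diffeomorphisms $T_n=(1-\frac1n)B_nS+\frac1n\id$, where $B_nS$ is the $n$th Bernstein polynomial of $S$. Since $D(S)=0$ and $0\le x-S(x)\le\sqrt2-1$, the implication \eqref{eq:cont} gives
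\[
\ot_\lambda(p,q)\le J(S)\le2(\sqrt2-1)^2<\tfrac23\qquad\text{for every }\lambda .
\]
Here $(T_n)_\sharp p\to q$ and $(T_n^{-1})_\sharp q\to p$ weakly, yet $\lim_nJ(T_n)<\ot(p,q)$. Any proof of Theorem~\ref{thm:main} must therefore use the optimality of $T^\star$ against maps outside $\cT$, such as those built in Lemma~\ref{lem:key}.
\end{example}

\begin{example}[A nonnegative Borel cost is not enough]\label{ex:cost}
Let $\Omega=[-1,1]$ and $p=q=\delta_0$. Let $c$ equal $1$ at $(0,0)$ and $0$ elsewhere. The identity solves \eqref{eq:monge}, and $\ot(p,q)=2$. For $0<t<1$, the diffeomorphism $T_t(x)=(x+t)/(1+tx)$ has $J(T_t)=0$, and $D(T_t)\to0$ as $t\to0$. Hence $\ot_\lambda(p,q)=0$ for every $\lambda$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

The convergence theorem for SyMOT-Flow follows from weak compactness and one lemma on couplings. The penalty forces the forward and backward limits to have the right marginals. Invertibility, recorded by the collision probability, keeps them from splitting an atom of $p$. A coupling with these two properties is matched in cost, up to any error, by a transport map, so it cannot be cheaper than the optimal one.

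\end{document}
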